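# The Number of Tests Needed for Sequential Grey Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential grey box is a known automaton in which some states stand for unknown deterministic components. Each component has one entry and makes no calls, and the tester cannot see when it is entered or left. We determine, up to a constant factor, the worst-case number of tests needed to check such a system against a specification. The alphabet size $k\ge2$, the number of components and their numbers of exits are fixed. If component $i$ has at most $n_i$ states, has $e_i\ge 1$ exits and is used in at most $r_i$ places, this number is
$$\Theta\Big(\prod_i n_i^{\,2\min(e_i,r_i)-2}\,k^{n_i}\Big).$$
It does not depend on the size of the known part, which may be infinite. Elkind, Genest, Peled and Qu considered one such component, used once, with exits bound to letters. They proved the bound $O(m(n+k)k^{n+k-1})$ for a system of size $m$. In their setting the answer is $\Theta(k^n)$ for fixed $k$, and $\Theta(nk^n)$ for $k\ge n\ge4$.

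## 1 Introduction

A program whose source is available often calls routines whose source is not. To check the program we run it as a whole, and we may be unable to tell which actions were performed inside a routine. An isolated black box with at most $n$ states over $k$ letters takes about $k^n$ tests [10, 13, 3]. We ask how much the surrounding program can add to this cost.

Elkind, Genest, Peled and Qu raised this question in their work on grey-box checking [6, Section 8]. When the components can be tested separately, or the position of the control can be traced, their bounds are exponential only in the size of the largest component. Without tracing they treat a single component used at a single place. They obtain $O(m(n+k)k^{n+k-1})$ tests, where $m$ is the size of the whole system [6, Proposition 8], and give no lower bound. Thus it was not known whether the factor $m$ or the extra $k$ in the exponent is needed. Several non-traceable components, and components that are reused as in hierarchical and recursive machines [2, 1], were not covered. Enumerating all candidates, as [6] does for parallel products, handles these cases with $2^{O(N\log N)}$ tests for $N$ unknown states in total, when the alphabet and the exits are fixed.

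We find the exact order of growth for a fixed alphabet and fixed numbers of components and exits (Propositions 2 and 6). The size of the known part plays no role in it, and the costs of different components multiply. A component with $e\geq1$ exits that is used in $r$ places contributes the factor $n^{2\min(e,r)-2}k^n$. So a component with one exit can be reused without limit at a constant-factor cost, and each further exit of a freely reused component costs a factor $n^2$. Learning the system costs at most a factor $O(\log N)$ more. For the setting of [6] we also let the alphabet grow: $(4n+6)k^n$ tests always suffice, and this is optimal up to an absolute constant when $k\ge n\ge4$. All these bounds count tests. We do not bound the time needed to compute the optimal suites.

The closest earlier result that we know is that of [6]. The classical test methods have also been adapted to hierarchical specifications [8] and to retesting the modified part of a machine [5]. Larrauri and Bloem [9] test a component whose interface is observable but whose inputs are supplied by known machines. In our setting the interface is hidden, and the aim is a bound in terms of the unknown states alone.

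Several of our tools have older sources. The lower bound builds on Moore's combination locks [10]. The upper bound uses the principle of Vasilevskii and Chow [13, 3] that each state already told apart saves a factor $k$. It also uses a chain condition, Proposition 4, which is an elementary relative of the dimension arguments for deterministic pushdown automata [12]. The main work is to show that the white box affects the choice of a test only through data with few possible values, so few that the Vasilevskii–Chow saving pays for trying all of them.

## 2 Preliminaries

The alphabet $\Sigma$ has $k\ge2$ letters, among them $0$ and $1$. Words are ordered by length and then lexicographically, and "least" refers to this order. The *residual* of a language $R$ by a word $u$ is $R_u=\{z: uz\in R\}$. Residuals of a tuple of languages are taken in each coordinate. We write $\triangle$ for symmetric difference. If a language has at most $f$ residuals, any two distinct ones differ on a word of length less than $f$ [10].

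**Proposition 1** *For $t\ge1$ and $D\geq0$, at most $2(D+1)^{2t-2}k^D$ tuples $(u_1,\dots,u_t)$ of words have at most $D$ distinct nonempty prefixes in total.*

*Proof.* Write $u_j=p_js_j$, where $p_1=\epsilon$ and $p_j$ is the longest prefix that $u_j$ shares with an earlier word. The word $s_1\cdots s_t$ has length at most $D$, so it has fewer than $2k^D$ possible values. It can be cut into $t$ pieces in at most $(D+1)^{t-1}$ ways. For $j\ge2$, once the earlier words are known, $p_j$ has at most $D+1$ possible values. □

## 3 Our Model

A *component* with exit set $X$ is a triple $C=(Q,q_0,\delta)$, where

– $Q$ is a finite set of states and $q_0\in Q$ is the entry;

– $\delta:Q\times\Sigma\to Q\cup X\cup\{\bot\}$ is the transition function.

The value $\bot$ means that the action is refused, and we put $\delta(\bot,a)=\bot$. The elements of $Q\cup X\cup\{\bot\}$ are *locations*, and those outside $X$ are *inner*. A word $u$ is *local* if no proper prefix of it leads from $q_0$ to an exit. We then write $\delta(u)$ for the location it reaches, and call $u$ *inner* if $\delta(u)$ is inner.

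There are $c$ types of components, with disjoint exit sets $X_i$ of sizes $e_i\ge1$. A *white box* $K$ is a possibly infinite set of nodes, one of them initial. Each node $v$ is either

– a *plain node*, with a successor $v\cdot a$ for each $a\in\Sigma$; or

– a *call site of type $i$*, with a successor $v\cdot x$ for each $x\in X_i$.

One plain node is called $\bot$ and is its own successor under every letter.

Given $\mathbf C=(C_1,\dots,C_c)$, the system $K[\mathbf C]$ is obtained by putting a copy of $C_i$ at each call site $v$ of type $i$. The entry of the copy is identified with $v$, its exit $x$ with $v\cdot x$, and its location $\bot$ with the node $\bot$. The language $\mathcal L(K[\mathbf C])$ consists of the words that do not lead to $\bot$. A *test* resets the system and finds out whether a given word is in this language.

Let $S\subseteq\Sigma^*$ be a specification and let $n_1,\dots,n_c$ be known bounds on the numbers of states. A tuple $\mathbf C$ within these bounds is *faulty* if $\mathcal L(K[\mathbf C])\ne S$, and a word of $\mathcal L(K[\mathbf C])\triangle S$ is a *discrepancy*. A set of words is a *complete suite* if it contains a discrepancy for every faulty tuple.

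We assume that $K$ has at most $r_i\in\{1,2,\dots,\infty\}$ call sites of type $i$, and put
$$t_i=\min(e_i,r_i),\qquad U=\prod_{i=1}^c n_i^{2t_i-2}k^{n_i}.$$

The model of [6] is the case where $K$ is finite, every $r_i$ is 1, and exits are *bound to letters*. This means that each exit of a component has its own letter, known in advance, and can be reached by that letter only. A deterministic hierarchical or recursive machine that calls unknown finite-state routines is also covered, by taking its configurations as the nodes of $K$.

## 4 Testing Non-Traceable Components

In this section $k$, $c$ and the $e_i$ are fixed. Hidden constants and the polynomials written $\mathrm{poly}(\cdot)$ depend only on them.

### 4.1 A Lower Bound

We use a lock that has the shape of a tree, with one leaf for each exit. The white box makes the tester open all the branches in turn.

**Proposition 2** *There is a white box with $t_i$ call sites of type $i$ and three plain nodes such that, when all $n_i$ are large enough, every complete suite for $S=\Sigma^*$ has $\Omega(U)$ words. This holds even if each exit can be reached only by a letter assigned to it in advance.*

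*Proof.* The call sites form a chain that starts at the initial node, with $t_1$ sites of type 1, then $t_2$ sites of type 2, and so on. At the $j$-th site of a type, the $j$-th exit leads to the next node of the chain. All other exits lead to a plain node that loops on every letter. The chain ends in a plain node that refuses every letter. If the components loop on every letter, the language is $\Sigma^*$.

Consider one type and drop its index. Let $a_j$ be the letter assigned to the $j$-th exit. Choose words $\alpha_1,\dots,\alpha_{t-1},\beta_1,\dots,\beta_t$, called *blocks*, of total length $D=n-2t$. Put
$$u_j=\alpha_11\cdots\alpha_{j-1}1\,\alpha_j0\,\beta_ja_j\quad(j<t),\qquad u_t=\alpha_11\cdots\alpha_{t-1}1\,\beta_ta_t .$$
None of these words is a prefix of another, and together they have $D+2t-1=n-1$ proper prefixes. Take these prefixes as states, let $u_j$ lead to the $j$-th exit, and send all other transitions to one more state that loops on every letter. The *key* of this component is $u_1\cdots u_t$.

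We claim that there are $\Omega(n^{2t-2}k^n)$ choices of blocks such that no word begins with the keys of two different choices. For $t=1$ all $k^{n-2}$ choices will do.

Let $t\ge2$ and $s=\lfloor D/4t\rfloor$. There are $\Omega(n^{2t-2})$ ways to choose the $2t-1$ block lengths so that each is at least $s$. Fix one, and draw the letters of the blocks uniformly and independently. Let $\mu$ be the prefix of $\alpha_1$ of length $s$. Call the choice *good* if $\mu$ occurs in the key only at the beginnings of $u_1,\dots,u_t$.

Any other window of length $s$ in the key has at least $(s-1)/2$ consecutive positions inside one block. For the window to equal $\mu$, this stretch must equal the corresponding stretch of $\mu$. The two stretches lie in different blocks, or at different offsets of $\alpha_1$. Revealing the letters in order shows that they are equal with probability at most $k^{-(s-1)/2}$. There are at most $tn$ windows, so for large $n$ at least half of the $k^D$ choices are good.

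Suppose that a word $w$ begins with the key of a good choice. Its first $s$ letters give $\mu$, and the first $t$ occurrences of $\mu$ in $w$ mark the beginnings of $u_1,\dots,u_t$. The suffixes of $w$ starting at the $j$-th and $(j+1)$-st occurrences have longest common prefix $\alpha_11\cdots1\alpha_j$. This determines all the $\alpha_j$, and then $\beta_1,\dots,\beta_{t-1}$. The total length $D$ gives $|\beta_t|$, and hence $\beta_t$. The claim follows.

Now take such a choice for every type. The system refuses exactly the proper extensions of the concatenation of the $c$ keys. Decoding the keys one after another shows that a word is a discrepancy for at most one of these $\Omega(U)$ systems. □

*Remark 1.* A type whose $n_i$ is below the threshold can be left out of the chain, which changes $U$ by a constant factor. The bound also holds for adaptive testers, even if a test reports the longest executable prefix. Indeed, $q$ tests that pass rule out at most $q$ of the faulty systems. By averaging, it holds for randomized testers with error probability $1/3$ as well.

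### 4.2 Views of a Component

A language $R$ *fits* a component $C$ if

– (F1) $R_u=R_{u'}$ for all local words with $\delta(u)=\delta(u')$;

– (F2) for every inner word $u$, we have $u\in R$ iff $\delta(u)\ne\bot$.

The language that a system accepts from a call site of $C$ always fits $C$.

A *view* of $C$ is a finite, possibly empty, tuple $\mathbf R$ of languages that fit $C$. It gives each reachable location a *label* $h(\delta(u))=\mathbf R_u$. Let $F$ be the set of labels, $I\subseteq F$ the set of labels of inner locations, and $f(\mathbf R)=|F|$. The *sketch* of the view consists of $\mathbf R$, $F$, $I$, the set of reachable exits, and the label of each of these exits.

A language $R$ is *redundant* for a nonempty view $\mathbf R$ if it fits $C$ and $f(\mathbf R,R)=f(\mathbf R)$. No language is redundant for the empty view.

**Proposition 3** *Fix a set of $e$ exits.*

*(a) Given $\mathbf R$ and $b$, the components for which $\mathbf R$ is a view with $f(\mathbf R)\le b$ yield at most $(2b+1)^e$ different sketches.*

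*(b) The sketch determines whether a language $R$ is redundant. If it is, and $u$ leads to an exit $x$, then $R_u$ is determined by $R$, $x$ and the sketch.*

*Proof.* (a) List $F$ by breadth-first search from $\mathbf R$, taking residuals by letters and expanding only the labels in $I$. For each exit, note either that it is unreachable, or the position of its label in the list and whether that label is in $I$. Every label outside $I$ belongs to an exit, so the notes tell which positions are not expanded. Hence the search can be repeated from $\mathbf R$ and the notes alone, and it returns the sketch.

(b) Let $\mathbf R$ be nonempty. We claim that $R$ is redundant iff there is a map $g$ from $F$ to languages with $g(\mathbf R)=R$ such that, for all $\lambda\in I$ and $a\in\Sigma$,
$$g(\lambda_a)=g(\lambda)_a,\qquad \epsilon\in g(\lambda)\iff \epsilon\text{ is in the first coordinate of }\lambda. \tag{1}$$
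If $R$ is redundant, then $R_u$ depends only on $\mathbf R_u$ for local $u$, and $g(\mathbf R_u)=R_u$ satisfies (1). Conversely, (1) gives $R_u=g(\mathbf R_u)$ for all local $u$ by induction. This implies (F1), (F2) and $f(\mathbf R,R)=f(\mathbf R)$.

The conditions on $g$ mention only $R$ and the sketch. They determine $g$, because every label is reached from $\mathbf R$ through labels in $I$. Finally, $R_u=g(h(x))$ when $\delta(u)=x$. □

A component may be called from infinitely many sites. The next statement shows that only a few of them can add information to a view.

**Proposition 4** *Let $C$ have $e$ exits. A view of $C$ in which no coordinate is redundant for the tuple of the preceding ones has at most $e+1$ coordinates.*

*Proof.* A view partitions the reachable locations by label. Call a class *pure* if it contains only exits. There are at most $e$ pure classes. So it suffices to show that if $\mathbf R$ is nonempty and the view $(\mathbf R,R)$ has no more pure classes than $\mathbf R$, then $R$ is redundant.

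Let $h$ and $h'$ be the labellings of these two views. Each pure $h$-class is a union of pure $h'$-classes. By the assumption, the two partitions therefore have the same pure classes. Write $R^p$ for the last coordinate of $h'(p)$. We prove by induction on $|z|$ that $R^p$ and $R^q$ agree on $z$ whenever $h(p)=h(q)$.

If the $h$-class of $p$ and $q$ is pure, then $h'(p)=h'(q)$ and we are done. Otherwise their $h'$-classes are not pure, so we may replace $p$ and $q$ by inner locations with the same $h'$-labels. As $\mathbf R$ is nonempty and $h(p)=h(q)$, (F2) shows that $p=\bot$ iff $q=\bot$. This settles $z=\epsilon$. For $z=az'$, apply the induction hypothesis to $z'$ and the locations $\delta(p,a)$ and $\delta(q,a)$, which have the same $h$-label. □

### 4.3 Spanning Trees with Short Descriptions

Let $\mathbf R$ be a view of $C$, and let $R$ be any language, which need not fit $C$. We build a prefix-closed set $V$ that contains one local word for each reachable location, giving priority to words with a new label. The labelling `lab` is at first *fine*, with $\mathrm{lab}(u)=(\mathbf R,R)_u$. It may later become *coarse*, with $\mathrm{lab}(u)=\mathbf R_u$. The current labelling always applies to all words.

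```
Burst(ρ):
  queue = [ρ];
  while queue is not empty
     remove its first word u;
     for each a ∈ Σ, in order
        if lab(ua) ∉ lab(V) then                  %% a hit
           if δ(ua) ∈ δ(V) then switch lab to coarse;
           else { add ua to V as a forced word;
                  if ua is inner then append it to queue; }

Tree():
  V = {ε}, with ε forced;  lab = fine;  Burst(ε);
  while δ(ua) ∉ δ(V) for some inner u ∈ V and a ∈ Σ
     add the least such ua to V as a free word;
     if ua is inner then Burst(ua);
```

The switch happens at most once, since under the coarse labelling words with the same location have the same label.

**Proposition 5** *Fix $e$ and $t\geq1$. For every tuple $\mathbf R$, language $R$ and integers $n,b\ge1$, there are a set $Y$ of at most $\mathrm{poly}(b)\,n^{2t-2}k^{n-b}$ tuples of $t$ words and a set $Z$ of at most $\mathrm{poly}(b)$ words with the following property. Let $C$ be any component with at most $n$ states and $e$ exits, of which $\mathbf R$ is a view, and for which $V$ has exactly $b$ forced words. Then*

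*(a) $b\ge f(\mathbf R)$;*

*(b) every $t$-tuple of words of $V$ is in $Y$;*

*(c) if $R$ does not fit $C$ and $A$ fits $C$, then $uz\in R\triangle A$ for some $u\in V$ and $z\in Z$.*

*Proof.* Just before each free word is added, we have
$$\mathrm{lab}(ua)\in\mathrm{lab}(V)\quad\text{for all inner }u\in V\text{ and }a\in\Sigma. \tag{2}$$
Indeed, this holds for a pair $(u,a)$ once a burst has processed it, and it is preserved when $V$ grows or the labelling becomes coarse. Thus a free word never brings a new label, and $\mathrm{lab}(V)$ is always the set of labels of the forced words. This proves (a).

*Active bursts.* Call a burst *active* if it has a hit. By (2), the root $\rho$ of an active burst satisfies the following, for the labelling in force when the burst starts:
$$\text{no inner word added before }\rho\text{ has the label of }\rho. \tag{3}$$
If $\rho\ne\epsilon$, then $\rho$ is free, so it has the label of one of the at most $e$ words of $V$ that lead to exits. By (3), active bursts that start under the same labelling have different root labels. Hence there are at most $2e+1$ active bursts.

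*Records.* Number the forced words in order of creation, and likewise the hits, of which there are at most $b$. The *record* of the execution lists:

– for each active burst with root $\rho\neq\epsilon$, in order, the number of an earlier forced word that has the label of $\rho$ when the burst starts;

– the numbers of the hits that add a word leading to an exit;

– the number of the hit that causes the switch, if there is one.

There are $\mathrm{poly}(b)$ possible records. From $\mathbf R$, $R$ and the record we can replay all active bursts on labels alone. The label of $ua$ is computed from that of $u$, the set $\mathrm{lab}(V)$ is known from the earlier forced words, and the record gives the effect of each hit. For each active burst, the replay yields the labelling at its start, the label of its root $\rho$, and the words $y$ such that it adds $\rho y$. It also yields the fine labels of all forced words added before any switch.

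*Proof of (b).* For $u\in V$, let $\bar u$ be the sequence of the last letters of the free prefixes of $u$. The words added by a burst form a tree below its root. So $u$ arises from $\bar u$ by inserting, for each active burst, one possibly empty word $y$. Given the record, there are at most $b^{2e+1}$ choices for these words.

The places of insertion need not be specified. A nonempty $y$ follows the root $\rho$ of its burst. By (3), $\rho$ is the shortest prefix of $u$ that has the root's label, under the labelling at the start of that burst. The bursts occur along $u$ in their order of execution. We can therefore rebuild $u$ from left to right, copying letters of $\bar u$ until the next required root label appears and then inserting the corresponding $y$.

There are at most $D=n+e+1-b$ free words. Every nonempty prefix of a word $\bar u$ equals $\bar w$ for some free word $w$. By Proposition 1, a tuple $(\bar u_1,\dots,\bar u_t)$ has $O(n^{2t-2}k^{n-b})$ possible values over all $C$. Multiplying by the numbers of records and of insertions bounds the size of $Y$.

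*Proof of (c).* Suppose first that there are $a\in\Sigma$ and words $u,u'\in V$, added before any switch, with $u$ inner, $\delta(ua)=\delta(u')$ and $R_{ua}\ne R_{u'}$. Let $d$ be the least word of $R_{ua}\triangle R_{u'}$. As $A_{ua}=A_{u'}$, one of $uad$ and $u'd$ lies in $R\triangle A$. The languages $R_u$ and $R_{u'}$ are last coordinates of fine labels found by the replay. So each record allows at most $kb^2$ pairs $(a,d)$. Let $Z$ consist of $\epsilon$ and all these words $ad$ and $d$.

A switch produces such $u,a,u'$, because $\mathbf R$ satisfies (F1). So if there are none, no switch occurs. Induction on a local word $w$ then gives $R_w=R_u$ for the word $u\in V$ with $\delta(u)=\delta(w)$. Thus $R$ satisfies (F1), and it must violate (F2) at some $u\in V$. Since $A$ satisfies (F2), we get $u\in R\triangle A$. □

### 4.4 An Optimal Test Suite

**Proposition 6** *For every finite or infinite white box $K$ with at most $r_i$ call sites of type $i$, and every $S\subseteq\Sigma^*$, there is a complete suite of $O(U)$ words. The constant depends only on $k,c,e_1,\dots,e_c$.*

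*Proof.* We assign a discrepancy to each faulty tuple $\mathbf C$ and show that only $O(U)$ different words are assigned. Fix a faulty $\mathbf C$, and let $A^v$ be the language of $K[\mathbf C]$ from the node $v$.

*Step 1: routes and obstacles.* Suppose we have a view $\mathbf R^i$ of each $C_i$. We define certain paths of $K$ from the initial node, called *routes*, together with languages $S[\pi]$.

– The empty path is a route, and $S[\epsilon]=S$.

– If a route $\pi$ ends in a plain node and $a\in\Sigma$, then $\pi a$ is a route and $S[\pi a]=S[\pi]_a$.

– If a route $\pi$ ends in a call site of type $i$, $S[\pi]$ is redundant for $\mathbf R^i$, and $u$ leads to an exit $x$ of $C_i$, then $\pi x$ is a route and $S[\pi x]=S[\pi]_u$.

By Proposition 3(b), the routes and their languages depend on $\mathbf C$ only through the sketches. Let $\varphi$ be *any* substitution that replaces each reachable exit by a local word leading to it and leaves letters unchanged. If $\pi$ ends in $v$, then $\varphi(\pi)$ takes the system to $v$, and $S_{\varphi(\pi)}=S[\pi]$. Therefore
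$$z\in S[\pi]\triangle A^v\ \Longrightarrow\ \varphi(\pi)z\text{ is a discrepancy.} \tag{4}$$

An *obstacle* is a route $\pi$ that leaves no call site twice and whose last node $v$ satisfies one of the following.

– (O1) $v$ is plain, and $\epsilon\in S[\pi]$ iff $v=\bot$.

– (O2) $v$ is a call site in which a proper prefix $\pi'$ also ends, and $S[\pi']\ne S[\pi]$.

– (O3) $v$ is a call site of some type $i$, visited for the first time, and $S[\pi]$ is not redundant for $\mathbf R^i$.

We claim that an obstacle exists. Suppose not. Consider pairs $(\pi,z)$ where $\pi$ is a route that visits no call site twice, $v$ is its last node, and $z\in S[\pi]\triangle A^v$. There is such a pair with $\pi$ empty, as $\mathbf C$ is faulty. Choose a pair with $|z|$ minimal.

If $v$ is plain, then $z=az'$ for a letter $a$, because (O1) fails. Put $\pi^+=\pi a$. If $v$ is a call site, then $S[\pi]$ is redundant, because (O3) fails. By (F2), $S[\pi]$ and $A^v$ agree on inner words, so $z=uz'$ with $u$ nonempty and leading to an exit $x$. Put $\pi^+=\pi x$.

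In both cases $\pi^+$ is a route, with last node $v^+$ say, and the shorter word $z'$ lies in $S[\pi^+]\triangle A^{v^+}$. By minimality, $v^+$ is a call site in which a proper prefix $\pi'$ of $\pi^+$ ends. Since (O2) fails, $S[\pi']=S[\pi^+]$. Then $(\pi',z')$ contradicts minimality, which proves the claim.

*Step 2: choosing the views.* Start with empty views. While the least obstacle $\pi$ is of kind (O3), with some type $i$, and $S[\pi]$ fits $C_i$, append $S[\pi]$ to $\mathbf R^i$ and recompute the obstacles. By Proposition 4 this stops after at most $\sum_i(e_i+1)$ steps. Call the final tuple of sketches the *outcome*.

Over all faulty tuples, only $\mathrm{poly}(b)$ outcomes have $f(\mathbf R^i)\le b$ for all $i$. Indeed, there are $O(1)$ initial tuples of sketches, and $f$ never decreases along the process. At each step the current sketches determine the least obstacle, and hence the view that would come next. The process either stops or moves to one of at most $(2b+1)^{e_i}$ sketches of that view, by Proposition 3(a).

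*Step 3: choosing the discrepancy.* From now on the views are the final ones. Let $\pi$ be the least obstacle, $v$ its last node, and $R=S[\pi]$. The outcome determines all three. For each $j$, run `Tree()` on $C_j$, $\mathbf R^j$ and $R$. Let $V_j$ be the result and $b_j$ its number of forced words. Let $\varphi$ replace each reachable exit of $C_j$ by its word in $V_j$. Since $\pi$ leaves no call site twice, it contains at most $t_j$ different exits of type $j$.

We now find a discrepancy that uses at most $t_j$ words of $V_j$, for every $j$. In case (O1) take $\varphi(\pi)$. In case (O2), let $d$ be the least word of $S[\pi]\triangle S[\pi']$. By (4), one of $\varphi(\pi)d$ and $\varphi(\pi')d$ is a discrepancy, and we take it.

In case (O3), with type $i$, the language $R$ does not fit $C_i$, whereas $A^v$ does. Proposition 5(c) and (4) give a discrepancy
$$\varphi(\pi)\,u\,z,\qquad u\in V_i,\ z\in Z. \tag{5}$$
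The route $\pi$ leaves at most $r_i-1$ call sites of type $i$. If it also omits some exit of type $i$, then (5) uses at most $t_i$ words of $V_i$, and we take it.

It remains to treat the case where $\pi$ contains all $e_i$ exits of type $i$. Here $t_i=e_i$, and (5) uses one word too many. Let $\pi'$ be the shortest prefix of $\pi$ that ends in a call site of type $i$, and put $R'=S[\pi']$. This prefix is proper, so $R'$ is redundant for $\mathbf R^i$, and $R$ is a residual of $R'$. Let $F,I$ be taken from the sketch of $\mathbf R^i$, and put $f=|F|$. We claim that the outcome determines a list of at most $2f$ words, one of which either leads to an exit of $C_i$ or lies in $R\triangle A^v$.

The breadth-first search of Proposition 3(a) gives a prefix-closed set $P$ of $f$ words with $F=\{\mathbf R^i_w: w\in P\}$. Put $P$ on the list. If no word of $P$ leads to an exit, all of them are inner, and so $I=F$. When $I=F$, condition (1) shows that $R'$ has at most $f$ residuals. Also $R\ne R'$, since only $R'$ fits $C_i$. The least word $d$ of $R\triangle R'$ then has length less than $f$, and we add its prefixes to the list. If none of them leads to an exit, then $d$ is inner. By (F2), $R'$ and $A^v$ agree on $d$, so $d\in R\triangle A^v$. This proves the claim.

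Let $w$ be the word given by the claim. If $w\in R\triangle A^v$, take $\varphi(\pi)w$. Otherwise $w$ leads to an exit $x$. We then redefine $\varphi(x)=w$ and take (5), which is still a discrepancy because (4) holds for every $\varphi$. Either way at most $e_i=t_i$ words of $V_i$ are used.

*Step 4: counting.* Consider all faulty tuples with given values $b_1,\dots,b_c$, and let $b=\max_j b_j$. By Proposition 5(a) and Step 2 they have $\mathrm{poly}(b)$ outcomes. Given the outcome, the assigned discrepancy is determined by:

– a $t_j$-tuple of words of $V_j$ for each $j$, which has at most $\mathrm{poly}(b)\,n_j^{2t_j-2}k^{n_j-b_j}$ possible values by Proposition 5(b);

– the words $z$ and $w$ where they occur, which have $\mathrm{poly}(b)$ possible values;

– a bounded number of bits, giving the case and the role of each word.

The total number of assigned words is therefore at most
$$U\sum_{b_1,\dots,b_c\ge1}\mathrm{poly}\big(\max_j b_j\big)\,k^{-b_1-\dots-b_c}=O(U).\qquad\square$$

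*Remark 2.* Suppose that $K$ has $m$ nodes and $S$ is given by a finite deterministic automaton with $m'$ states. Then the construction is effective, and the tests have length polynomial in $m$, $m'$ and the $n_i$. Indeed, a least obstacle has at most $m+1$ stretches of plain nodes, no stretch repeats a pair of a node and a residual, and distinct residuals of $S$ differ on a word of length at most $m'$.

### 4.5 Learning the System

Proposition 6 allows any language $S$, including one that no choice of components produces. This lets us apply the greedy halving method of Moshkov [11] and Hegedűs [7], whose short argument we include.

**Proposition 7** *Let $N=1+\sum_i n_i$. Given $K$ and the bounds $n_i$, the language of $K[\mathbf C]$ can be identified with $O(U\log N)$ adaptive tests.*

*Proof.* Let $M=O(U)$ be the bound of Proposition 6, chosen so that $M\ge\max(U,4)$. At first there are $2^{O(N\log N)}$ candidate languages. In each round, let $S$ be the set of words that belong to more than half of the current candidates, and take a complete suite for $S$. Run its tests, always choosing next one on which the most surviving candidates disagree with $S$. If the system agrees with $S$ on all of them, its language is $S$.

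Otherwise end the round at the first disagreement, say at the $j$-th test. At most half of the candidates survive. By the greedy choice, each of the $j-1$ earlier tests removed at least as many candidates as now survive. So the round divides the number of candidates by at least $\max(j,2)$. Since $j\le (M/\log_2M)\log_2\max(j,2)$, the total number of tests is at most $M+O(N\log N)\,M/\log_2M$. Finally, $\log_2M\ge N-1$. □

## 5 One Component over a Large Alphabet

We return to the setting of [6, Proposition 8]. There is one component with at most $n$ states and one call site, exits are bound to letters, and $S=\mathcal L(K[C^*])$ for a known candidate $C^*$. For fixed $k$, Propositions 2 and 6 give $\Theta(k^n)$ tests. We now let $k$ vary, and all constants are absolute.

**Proposition 8** *For $k\ge n\ge4$, there is an instance of this setting, with a white box of $k+2$ nodes, for which every complete suite has $\Omega(nk^n)$ words.*

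*Proof.* Let $\Gamma$ be a set of $\lfloor k/2\rfloor$ letters. The initial node is the call site. For each letter $a$ it has an exit bound to $a$, which leads to a plain node $v_a$. Put $v_a\cdot a=\bot$ for $a\in\Gamma$, and $v_a\cdot a'=v_{a'}$ in all other cases. The candidate $C^*$ exits on its first letter. Thus $S$ is the set of words with no factor $aa$ for $a\in\Gamma$.

Consider the pairs $(u,j)$ where $u=a_1\cdots a_n\in S$, $1\le j\le n-2$, $a_j\in\Gamma$, $a_n\notin\Gamma$, and each of $a_j,a_{j+1}$ occurs only once in $u$. To count them, choose $j,a_j,a_{j+1},a_n$ first. Then choose each remaining letter, from left to right, different from $a_j$, $a_{j+1}$ and its predecessor. This gives at least
$$(n-2)\lfloor k/2\rfloor(k-1)(\lceil k/2\rceil-1)(k-3)^{n-3}=\Omega(nk^n)$$
pairs, because $(1-3/k)^{n-3}\ge(1-3/k)^{k-3}\ge\exp(-3)$.

For each pair, build a component with states $q_0,\dots,q_{n-1}$. Put $\delta(q_{i-1},a_i)=q_i$ for $1\le i<n$, and $\delta(q_{n-1},a_n)=q_j$. For $1\le i<n$ with $a_i\in\Gamma$, put $\delta(q_i,a_i)=\bot$. Every other transition takes the exit of its letter.

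The resulting system refuses the same letters as $S$, except that right after the transition from $q_{n-1}$ to $q_j$ it wrongly refuses $a_j$. So $ua_j$ is a discrepancy, and every discrepancy begins with $ua_j$ or $ua_{j+1}$. Since $a_j$ and $a_{j+1}$ occur only once in $u$, a word is a discrepancy for at most two pairs. □

The matching suite compares each short word with its own prefixes, as in the H-method [4], and with the one node to which it could have exited.

**Proposition 9** *In the setting of this section, for all $k\ge2$, all $n\geq1$ and every white box, there is a complete suite of at most $(4n+6)k^n$ words.*

*Proof.* Let $v_0$ be the call site and $p$ a word that leads to it through plain nodes. If there is no such word, no test is needed. Write $S^v$ and $A^v$ for the languages of a node $v$ in $K[C^*]$ and in the actual system $K[C]$. Put $R=S^{v_0}$ and $A=A^{v_0}$.

If reading $z$ from $v$ meets $v_0$, let $\mathrm{rest}(v,z)$ be the suffix that is unread at the first visit. The two systems coincide up to that visit, so
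$$z\in A^v\triangle S^v\iff \mathrm{rest}(v,z)\text{ is defined and lies in }A\triangle R. \tag{6}$$

For every word $u$ with $|u|\le n$, we test the following words, each preceded by $p$.

1. The word $u$.
2. The words $ud$ and $u'd$, for each proper prefix $u'$ of $u$ with $R_{u'}\ne R_u$, where $d$ is the least word of $R_{u'}\triangle R_u$.
3. The words $ud$ and, if defined, $\mathrm{rest}(v,d)$, when the last letter of $u$ is bound to an exit $x$ and $R_u\ne S^v$ for $v=v_0\cdot x$. Here $d$ is the least word of $R_u\triangle S^v$.

There are fewer than $2k^n$ words $u$, with at most $2n+3$ tests each.

Suppose that a faulty system passes all these tests. By (6) at the initial node, $A\ne R$. Let $w$ be a shortest word of $A\triangle R$. The first group of tests gives $|w|>n$. Write $w=uz$, where $u$ is the shortest prefix that leads in $C$ to $\bot$, to a state already visited, or to an exit. Then $1\le|u|\le n$.

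If $u$ leads to $\bot$, it is in neither $A$ nor $R$. Both languages are prefix-closed, so $w$ is in neither, a contradiction.

If $\delta(u)=\delta(u')$ for a proper prefix $u'$, then $A_u=A_{u'}$. The second group of tests forces $R_u=R_{u'}$. Hence $u'z$ is a shorter word of $A\triangle R$, a contradiction.

If $u$ leads to an exit $x$, then $A_u=A^v$ for $v=v_0\cdot x$. If $R_u\neq S^v$, the third group and (6) would make $R_u$, $A^v$ and $S^v$ agree on a word $d\in R_u\triangle S^v$, which is impossible. So $R_u=S^v$, and $z\in A^v\triangle S^v$. By (6), $\mathrm{rest}(v,z)$ is a shorter word of $A\triangle R$, again a contradiction. □

*Remark 3.* The alphabet size can thus be removed from the exponent in [6, Proposition 8]. It returns when the component is reused. Let $\Sigma=\{0,\dots,k-1\}$, $n\ge2$, and take the white box of Proposition 2 with one type and $k-1$ call sites. For each letter $a\neq0$ choose $j_a\in\{0,\dots,n-2\}$, and let only the word $0^{j_a}a$ lead to the exit bound to $a$. A path of $n-1$ states and one looping state suffice for this. The keys $0^{j_1}1\,0^{j_2}2\cdots$ are distinct and prefix-free, so at least $(n-1)^{k-1}$ tests are needed.

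## 6 Conclusion

For a fixed alphabet and fixed numbers of components and exits, checking a sequential grey box takes $\Theta(\prod_i n_i^{2\min(e_i,r_i)-2}k^{n_i})$ tests in the worst case. A white box of constant size already attains this bound, and no larger one, even an infinite one, exceeds it. With each component used once, as in [6], the cost is $\Theta(k^{n_1+\dots+n_c})$. The bounds of [6] for traceable components, which are exponential only in the largest $n_i$, therefore cannot extend to non-traceable ones.

Some questions remain open. Our bounds for learning differ by a factor $O(\log N)$. The constant in Proposition 6 must depend on the fixed parameters, by Proposition 8, and we have not determined how. Finally, our upper bound does not cover unknown components that call one another.

## References

1. R. Alur, M. Benedikt, K. Etessami, P. Godefroid, T. Reps and M. Yannakakis. Analysis of Recursive State Machines. *ACM Transactions on Programming Languages and Systems*, 27(4), 2005.
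2. R. Alur and M. Yannakakis. Model Checking of Hierarchical State Machines. *ACM Transactions on Programming Languages and Systems*, 23(3), 2001.
3. T. S. Chow. Testing Software Design Modeled by Finite-State Machines. *IEEE Transactions on Software Engineering*, SE-4, p.178-187, 1978.
4. R. Dorofeeva, K. El-Fakih and N. Yevtushenko. An Improved Conformance Testing Method. In *FORTE'05*, LNCS, 2005.
5. K. El-Fakih, N. Yevtushenko and G. v. Bochmann. FSM-Based Incremental Conformance Testing Methods. *IEEE Transactions on Software Engineering*, 30(7), 2004.
6. E. Elkind, B. Genest, D. Peled and H. Qu. Grey-Box Checking. In *FORTE'06*, LNCS, 2006. Section and proposition numbers refer to the version that includes sequential components.
7. T. Hegedűs. Generalized Teaching Dimensions and the Query Complexity of Learning. In *COLT'95*, 1995.
8. F. Ipate. Test Selection for Hierarchical and Communicating Finite State Machines. *The Computer Journal*, 52(3), 2009.
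9. A. Larrauri and R. Bloem. Conformance Testing of Mealy Machines Under Input Restrictions. arXiv:2206.07441, 2022.
10. E. F. Moore. Gedanken-Experiments on Sequential Machines. In *Automata Studies*, Princeton University Press, 1956.
11. M. Yu. Moshkov. Conditional Tests. *Problemy Kibernetiki*, 40, 1983.
12. G. Sénizergues. L(A)=L(B)? Decidability Results from Complete Formal Systems. *Theoretical Computer Science*, 251, 2001.
13. M. P. Vasilevskii. Failure Diagnosis of Automata. *Kibernetika*, no 4, p.98-108, 1973.
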